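# Iterated-Logarithm Regret for Linear Contextual Bandits with Vanishing Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-dependent regret bounds for linear contextual bandits interpolate between constant-variance noise and deterministic rewards. When the variances are summable, however, known upper bounds still grow polylogarithmically, while known lower bounds stay bounded. We determine the minimax expected regret when the noise level in round $t$ is $t^{-a}$ with $a>1/2$. For Gaussian noise it is $(\kappa_d+o(1))\log^*T$, where $\log^*$ is the iterated logarithm and $\kappa_d=\frac{4}{3\sqrt3}d+\mathcal O(\sqrt d)$ is an explicit constant. One algorithm attains this value without knowing the variances, and it also has regret $\widetilde{\mathcal O}(d\sqrt T)$ under constant variance. If only the variances are constrained, the minimax regret rises to $\frac{4}{3\sqrt3}\cdot\frac{d+\mathcal O_a(\sqrt d)}{\log(1+2a)}\log\log T$. For a fixed decision set with Gaussian noise, the instance-optimal regret is $\log^*T$ times the total gap of the cheapest basis of arms, up to an additive constant.

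## 1 Introduction

In a linear contextual bandit, the mean reward of an arm is an unknown linear function of its $d$-dimensional feature vector. Without noise, a learner can keep its regret below $2d$ forever. With noise of constant variance, the optimal regret over $T$ rounds is $d\sqrt T$ up to logarithmic factors. Variance-dependent bounds connect these regimes through the total variance $\Lambda=\sum_{t\le T}\sigma_t^2$. Xu, Min and Wang (2023) proved such bounds for Thompson sampling and tested their algorithms on Gaussian noise with quadratically decaying variance. For $\sigma_t^2=t^{-2}$ the total variance is bounded, so all dependence on $T$ lies in the factors hidden by $\widetilde{\mathcal O}$. This raises a question: *if the noise dies out this quickly, is the optimal regret bounded, as it is without noise? If not, how fast does it grow?*

The regret is unbounded because observations expire. A Gaussian reward observed in round $t$ is off by a constant with probability about $\exp(-t^{2a})$. It can therefore justify ignoring an arm until roughly round $\exp(t^{2a})$, after which the arm must be checked again. We call such a check an *audit*. Iterating the exponential gives $\log^*T$ generations of audits. We first make this precise for a fixed decision set.

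With adversarial contexts, the learner cannot schedule its audits, and gaps can be arbitrarily small. Under heavier tails, evidence from several audits must also be combined. Our general algorithm handles these issues with a weighted record of past audits, which it reads at three levels of confidence.

**Main contributions.** Let $\sigma_t=t^{-a}$.

- For a fixed decision set and Gaussian noise, we find the instance-optimal expected regret up to an additive constant (Theorem 4.1).
- For adversarial contexts, Gaussian noise and $a>1/2$, we show that the minimax expected regret divided by $\log^*T$ converges, and we identify the limit in every dimension. The algorithm knows neither the horizon nor the variances (Theorem 5.1).
- Under a variance constraint alone, we show that the minimax expected regret has order $d\log\log T$, and we find its leading constant up to a factor $1+\mathcal O_a(d^{-1/2})$ (Theorem 5.2). This covers the revealed-variance model of Xu et al. (2023).

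**Notation.** We write $\mathbb B$ for the Euclidean unit ball and $e_1,\dots,e_d$ for the standard basis. Logarithms are natural, and $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$. The letter $C$ denotes universal constants. Limits are taken as $T\to\infty$ with $d$ fixed. Throughout, $\gamma=4/(3\sqrt3)\approx0.77$.

## 2 Related work

**Heteroscedastic linear bandits.** Regret $\widetilde{\mathcal O}(d\sqrt\Lambda+d)$ is attainable with revealed variances (Zhou and Gu, 2022) and with unknown variances (Zhao et al., 2023). For Thompson sampling, Xu et al. (2023) obtained $\widetilde{\mathcal O}(d^{3/2}\sqrt\Lambda+d^{3/2})$, and Li and Gu (2025) removed a factor $\sqrt d$ when variances are revealed. These bounds grow at least like $\log T$ even for bounded $\Lambda$. The lower bounds of Jia et al. (2024) and He and Gu (2025) do not grow with $T$ when $\Lambda$ is bounded. Zhao et al. (2026) go beyond the total variance for fixed action sets, with a focus on sample complexity. We know of no earlier sublogarithmic upper bound or diverging lower bound on expected regret in our setting.

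**Slowly growing regret.** Under stationary noise, the instance-optimal regret is logarithmic (Lai and Robbins, 1985). For linear bandits, its constant solves a convex program (Lattimore and Szepesvári, 2017). Theorem 4.1 is the counterpart for vanishing noise. Polylogarithmic worst-case regret is known when noise vanishes near the optimal arm (Lumbreras and Tomamichel, 2024), and through set-membership estimation for suitable bounded noise (Xu and Li, 2026). Cowan and Katehakis (2015) obtain arbitrarily slow growth almost surely, which is a different criterion from expectation.

**Techniques.** We use truncated tests in the style of Catoni (2012), a net of test directions as in Zhang et al. (2021), and the bucketing argument of Russo and Van Roy (2013). Tolerating a few violated constraints comes from searching with lies (Rivest et al., 1980). Lemma B.7 is an $\ell_q$ analogue of the elliptical potential lemma (Abbasi-Yadkori et al., 2011). Woodruff and Yasuda (2023) prove related bounds through online Lewis weights. We need leading constant one, and give a direct proof.

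## 3 Preliminaries

### 3.1 Linear contextual bandits

In round $t$ the environment reveals a finite nonempty set $\mathcal X_t\subset\mathbb B$, which may depend on the past. The learner picks $x_t\in\mathcal X_t$ and receives $r_t=\langle x_t,\theta^*\rangle+\varepsilon_t$, where $\theta^*\in\mathbb B$ is unknown. The regret is

$$\mathcal R(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{x\in\mathcal X_t}\langle x-x_t,\theta^*\rangle .$$

### 3.2 Two models of vanishing noise

Let $\mathcal H_t$ be the history up to and including the choice of $x_t$.

**Assumption 3.1** (Gaussian noise). Given $\mathcal H_t$, we have $\varepsilon_t\sim\mathcal N(0,\sigma_t^2)$, where $1\ge\sigma_1\ge\sigma_2\ge\cdots\ge0$ is a deterministic sequence.

**Assumption 3.2** (Variance constraint). For some $a>1/2$, we have $\mathbb E[\varepsilon_t\mid\mathcal H_t]=0$ and $\mathbb E[\varepsilon_t^2\mid\mathcal H_t]\le\sigma_t^2=t^{-2a}$.

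In either model, $\mathfrak R_T$ denotes the minimax expected regret over learners that know $T$ and $(\sigma_t)$.

## 4 Warm up: auditing a fixed decision set

In this section $\mathcal X_t=\mathcal X$ is fixed and spans $\mathbb R^d$. As usual for instance-optimal bounds, the parameter ranges over all of $\mathbb R^d$. Let $\Delta(x)$ be the gap of arm $x$, and set

$$\mathsf c(\mathcal X,\theta^*)=\min\Big\{\sum_{x\in B}\Delta(x):\ B\subset\mathcal X\text{ is a basis of }\mathbb R^d\Big\}.$$

### 4.1 Algorithmic design

The algorithm uses its old estimate only to choose a cheap basis. It then estimates the parameter again from $d$ fresh rewards.

**Algorithm 1** `BasisAudit`

Take $\tau_1$ large, $\tau_{i+1}=\lceil\exp(\tau_i^a)\rceil$ and $\widehat\theta_0=0$. Play arbitrarily before round $\tau_1$. In each window $[\tau_i,\tau_{i+1})$:

1. Choose a basis $B\subset\mathcal X$ maximizing $\sum_{x\in B}\langle x,\widehat\theta_{i-1}\rangle$.
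2. Play each arm of $B$ once, and let $\widehat\theta_i$ interpolate the $d$ rewards.
3. Play a maximizer of $\langle x,\widehat\theta_i\rangle$ for the rest of the window.

### 4.2 Regret guarantee and technical challenges

**Theorem 4.1.** *Let Assumption 3.1 hold with $\sigma_t=t^{-a}$ and $a>0$. For every $\theta^*$, Algorithm 1 satisfies*

$$\mathbb E[\mathcal R(T)]\le \mathsf c(\mathcal X,\theta^*)\log^*T+\mathcal O(1).$$

*Conversely, suppose an algorithm that is not given $T$ has, for each parameter, expected regret $\mathcal O(T^p)$ for some $p<1$. Then for every $\theta^*$,*

$$\mathbb E[\mathcal R(T)]\ge \mathsf c(\mathcal X,\theta^*)\log^*T-\mathcal O(1).$$

*The $\mathcal O(1)$ terms may depend on everything except $T$.*

*Proof sketch of Theorem 4.1.* An estimate fails with probability much smaller than the reciprocal of its window's length, so each window costs essentially one cheapest basis. Conversely, if the arms played in an exponentially long window miss a direction, older data cannot exclude a better arm in that direction. Appendix A gives the details. □

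**Why does this fail for changing contexts?** A basis need not be available when a window opens. The environment can reveal one new direction at a time and make each audit as expensive as possible. It can also offer gaps far below the noise level, which single observations cannot resolve.

## 5 General case: a noise-adaptive auditing algorithm

### 5.1 Algorithm

The *optimistic arm* of a compact set $\Theta$ is the first component of a pair maximizing $\langle x,\theta\rangle$ over $\mathcal X_t\times\Theta$. It is arbitrary if $\Theta$ is empty.

**A confidence set for small gaps.** Divide time into *blocks* $[n,2n)$, with $n$ a power of two. Each block has a noise level $\bar\sigma_n\in[1/n,1]$, specified below. Let $\psi$ clip its argument to $[-1,1]$. Let $\mathcal V_n$ be an $n^{-2}$-net of $2\mathbb B$ with at most $(5n^2)^d$ points. Put $\beta_n=\log(2n^2|\mathcal V_n|)$ and $b_s(v)=\frac14\psi(\langle x_s,v\rangle/\bar\sigma_n)$. For $t$ in the block, define

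$$\mathcal C_t=\Big\{\theta\in\mathbb B:\ \sum_{s=n}^{t-1}\Big[\psi\Big(\frac{b_s(v)(r_s-\langle x_s,\theta\rangle)}{\bar\sigma_n}\Big)-b_s(v)^2\Big]\le\beta_n\ \text{ for all }v\in\mathcal V_n\Big\}.$$

**A weighted record of audits.** The algorithm keeps a set $\Psi$ of recorded rounds. Round $s$ has a tolerance $\rho_s$ and a weight $y_s$. The evidence against $\theta$, and the parameters that survive at level $h$, are

$$Q_t(\theta)=\sum_{s\in\Psi,\ s<t}y_s\mathbf 1\{|r_s-\langle x_s,\theta\rangle|>\rho_s\},\qquad \mathcal K_t(h)=\{\theta\in\mathbb B:Q_t(\theta)<h\}.$$

These sets are compact and shrink with $t$. In round $t$, dismissing a parameter requires evidence $h_t$. We use the following values.

| | $\bar\sigma_n$ | $\rho_t$ | $y_t$ | $h_t$ |
|---|---|---|---|---|
| Assumption 3.1 | $\min\{1,4\,\mathrm{res}_n+1/n\}$ | $t^{-1/8}$ | $t$ | $(\log t)^9$ |
| Assumption 3.2 | $\max\{n^{-a},1/n\}$ | $t^{-\zeta}$ | $(2a-3\zeta)\log t$ | $(1+\zeta)\log t$ |

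Here $\mathrm{res}_n^2=\min_{\theta\in\mathbb B}\frac2n\sum_{s=n/2}^{n-1}(r_s-\langle x_s,\theta\rangle)^2$. The parameter $\zeta>0$ is small enough that $\lambda=(2a-3\zeta)/(1+\zeta)>1$. We also set $M_t=\sqrt{\rho_t}$.

**Windows and the favorite arm.** Let $\tau_1$ be a large power of two. Put $Y_i=y_{\tau_i}$ and $\tau_{i+1}=\min\{t:h_t\ge Y_i\}$. *Window* $i$ is $[\tau_i,\tau_{i+1})$, so no audit expires within its own window. The width of an arm in this window is

$$W_t(x)=\max_{\theta,\theta'\in\mathcal K_t(Y_i)}\langle x,\theta-\theta'\rangle,$$

or zero if the set is empty. The *favorite* is the optimistic arm at the much lower level $i$, at which old audits still count. It is usually almost optimal, so the algorithm audits it before trying any rival.

**Algorithm 2** `LinAudit`

Play arbitrarily before round $\tau_1$. In round $t\ge\tau_1$, lying in block $[n,2n)$ and window $i$:

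1. If $\bar\sigma_n>n^{-1/4}$, play the optimistic arm of $\mathcal C_t$ and skip the remaining steps.
2. Let the favorite $\widehat x_t$ be the optimistic arm of $\mathcal K_t(i)$.
3. If $W_t(\widehat x_t)>1/i$, play $\widehat x_t$.
4. Otherwise, play the optimistic arm of $\mathcal C_t\cap\mathcal K_t(h_t)$.
5. If $W_t(x_t)>M_t$, add $t$ to $\Psi$.

### 5.2 Regret analysis

Let $g(\alpha,c)=\min\{\alpha(1+\sqrt{1-c^2}),\ c\sqrt{1-\alpha^2}\}$, and define

$$\kappa_d=\max\ \sum_{l=1}^d\Big[g(\alpha_{l-1},c_l)+c_l\sqrt{\alpha_l^2-\alpha_{l-1}^2}\Big].\tag{5.1}$$

The maximum is over $0=\alpha_0\le\alpha_1\le\dots\le\alpha_d\le1$ and $c_l\in[0,1]$. We have $\kappa_1=1$, and Lemma B.6 shows that $\gamma(d-1)\le\kappa_d\le\gamma d+\sqrt d$.

**Theorem 5.1.** *Under Assumption 3.1, Algorithm 2 uses neither $T$ nor $(\sigma_t)$ and satisfies*

$$\mathbb E[\mathcal R(T)]\le(\kappa_d+o(1))\log^*T+Cd\sum_{t=1}^T\frac{\sigma_t\log t}{\sqrt t},$$

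*where the $o(1)$ term depends only on $d$ and $T$. Conversely, if $\sigma_t\ge(t+1)^{-A}$ for some $A>0$, then $\mathfrak R_T\ge(\kappa_d-o(1))\log^*T$, even with two arms per round fixed in advance. In particular, for $\sigma_t=t^{-a}$ with $a>1/2$,*

$$\lim_{T\to\infty}\frac{\mathfrak R_T}{\log^*T}=\kappa_d .$$

**Theorem 5.2.** *Under Assumption 3.2 with $d\ge2$,*

$$\frac{\gamma(d-1)}{\log(1+2a)}\le\liminf_{T\to\infty}\frac{\mathfrak R_T}{\log\log T}\le\limsup_{T\to\infty}\frac{\mathfrak R_T}{\log\log T}\le\frac{\gamma d}{\log(1+2a)}+\frac{\sqrt d}{\log(2a)} .$$

*The lower bound holds with a fixed decision set, $|\varepsilon_t|\le2$, and conditional variance exactly $t^{-2a}$.*

*Remark* 5.3. By Cauchy–Schwarz, the sum in Theorem 5.1 is $\mathcal O(\sqrt\Lambda\log^{3/2}T)$. For fixed $d$ and large $T$, the same algorithm therefore has regret $\widetilde{\mathcal O}(d\sqrt T)$ under constant variance. The two theorems also show that the variance sequence alone does not determine the order of the minimax expected regret.

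*Proof sketch of Theorems 5.1 and 5.2.* The sets $\mathcal C_t$ control all unrecorded rounds, and audits of the favorite have negligible total cost. When a rival is audited, some parameter in $\mathbb B$ prefers it to the favorite while almost agreeing with $\theta^*$ on everything checked in the current window. A Gram–Schmidt argument bounds the cost of these audits by $\kappa_d+o(1)$ per window. The environment can enforce this cost by repeating an extremal configuration.

Under Assumption 3.2, expired audits still carry a constant fraction of the required evidence, so counting windows is too crude. We instead use a weighted sum over all bases of audited arms. Each costly audit multiplies this sum by nearly $1+2a$, and the sum never exceeds $(\log T)^{d+o(1)}$. Appendix B gives the full proofs. □

## 6 Conclusion and future work

Polynomially vanishing noise does not restore the bounded regret of the deterministic problem. The learner must audit each direction about $\log^*T$ times under Gaussian noise, and about $\log\log T/\log(1+2a)$ times under a variance constraint.

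These results are asymptotic, and at practical horizons the additive constants dominate. We have not tried to make Algorithm 2 computationally efficient. Its adaptation to unknown variances uses Gaussian noise with a non-increasing variance that does not depend on the arm. The exact constant in Theorem 5.2 for fixed $d$ remains open.

## A Regret analysis of Algorithm 1

### A.1 A supporting lemma

**Lemma A.1.** *Let Assumption 3.1 hold with positive variances and decision sets fixed in advance. Let $E$ be an event determined by $x_1,\dots,x_m$ on which $\langle x_t,\theta-\theta'\rangle=0$ for all $\tau<t\le m$. Then*

$$\mathbb P_\theta(E)^2\le\mathbb P_{\theta'}(E)\exp\Big(\|\theta-\theta'\|^2\sum_{t\le\tau}\sigma_t^{-2}\Big).$$

*Proof.* On $E$, the likelihood ratio of the first $m$ rounds equals the ratio $L$ of the first $\tau$ rounds. Hence $\mathbb P_\theta(E)^2=\mathbb E_{\theta'}[L\mathbf 1_E]^2\le\mathbb E_{\theta'}[L^2]\,\mathbb P_{\theta'}(E)$. The $t$-th factor of $L$ has conditional second moment $\exp(\langle x_t,\theta-\theta'\rangle^2/\sigma_t^2)$. □

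### A.2 Proof of Theorem 4.1

*Upper bound.* There are finitely many arms and bases. So for some $\nu>0$, whenever $\|\widehat\theta-\theta^*\|\le\nu$, every maximizing arm or basis for $\widehat\theta$ is also maximizing for $\theta^*$. The inverses of the basis matrices are uniformly bounded, so

$$\mathbb P(\|\widehat\theta_i-\theta^*\|>\nu)\le2d\exp(-c\tau_i^{2a})$$

for some $c>0$. Such a failure affects only the rest of window $i$ and the next basis, and costs $\mathcal O(\tau_{i+1})$. The expected cost of failures is therefore summable. Apart from failures and the first basis, each window costs at most $\mathsf c(\mathcal X,\theta^*)$. By Lemma C.2 there are $\log^*T+\mathcal O(1)$ windows.

*Lower bound.* Take $\tau_1$ large and $\tau_{i+1}=\lceil\exp(\tau_i^{2a+2})\rceil$. Let $H$ be one of the finitely many proper subspaces spanned by arms. Choose $v\perp H$ and an arm $x$ with $\langle x,v\rangle>0$. Adding a large multiple of $v$ to $\theta^*$ gives a parameter $\theta'$ under which $x$ strictly beats every arm in $H$.

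Let $E$ be the event that all arms played in $(\tau_i,\tau_{i+1}]$ lie in $H$. The regret assumption gives $\mathbb P_{\theta'}(E)=\mathcal O(\tau_{i+1}^{p-1})$. By Lemma A.1,

$$\mathbb P_{\theta^*}(E)^2\le\exp\big(-(1-p)\tau_i^{2a+2}+\mathcal O(\tau_i^{2a+1})\big).$$

Thus, except with probability summable in $i$, the arms played in this interval contain a basis and cost at least $\mathsf c(\mathcal X,\theta^*)$. Lemma C.2 counts the intervals. □

## B Regret analysis of Algorithm 2

### B.1 Notation and conventions

Here $\mathcal O(\cdot)$ and $o(\cdot)$ may depend on $d$, and under Assumption 3.2 on $a$ and $\zeta$. In the upper bounds they never depend on the environment.

The windows satisfy $\tau_{i+1}=\lceil\exp(\tau_i^{1/9})\rceil$ under Assumption 3.1 and $\tau_{i+1}=\lceil\tau_i^\lambda\rceil$ under Assumption 3.2. We choose $\tau_1$ so large that, for all $i\ge1$ and $n\ge\tau_1$,

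$$\tau_{i+1}\ge2\tau_i,\qquad h_{\tau_i}\ge i,\qquad M_{\tau_i}\le\frac1{512di},\qquad d\log n\le n^{1/4},\qquad (9n)^d3^{-n/4}\le e^{-n/4}.$$

In window $i$ we then have $\mathcal K_t(i)\subset\mathcal K_t(h_t)\subset\mathcal K_t(Y_i)$.

A round played in step 3 is a *confirmation*, and it is always recorded. A recorded round played in step 4 is a *challenge*. We write $\theta_t$ for the parameter paired with $x_t$ in the optimistic choice. If the set used for that choice contains $\theta^*$, then

$$0\le\Delta_t\le\langle x_t,\theta_t-\theta^*\rangle.\tag{B.1}$$

Finally, let $Q=Q_{T+1}(\theta^*)$, and let $I$ be the index of the window containing $T$.

### B.2 Supporting lemmata

**Lemma B.1.** *For every block, $\mathbb P(\bar\sigma_n<\sigma_n)\le e^{-n/8}$. Under Assumption 3.1, $\mathbb E\bar\sigma_n\le4\sigma_{n/2}+1/n$.*

*Proof.* Only Assumption 3.1 needs an argument. Taking $\theta=\theta^*$ gives $\mathbb E\,\mathrm{res}_n\le\sigma_{n/2}$.

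If $\bar\sigma_n<\sigma_n$, then $\sigma_n>1/n$ and $\mathrm{res}_n<\sigma_n/4$. Fix a $1/(4n)$-net of $\mathbb B$ with at most $(9n)^d$ points. Some net point then has residual sum of squares below $n\sigma_n^2/8$ over $[n/2,n)$. A Gaussian variable $Z$ with any mean and variance at least $\sigma_n^2$ satisfies $\mathbb Ee^{-Z^2/\sigma_n^2}\le3^{-1/2}$. Successive conditioning, Markov's inequality and a union bound give probability at most $(9n)^de^{n/8}3^{-n/4}\le e^{-n/8}$. □

**Lemma B.2.** *There is an event $\mathcal E_n$ of probability at least $1-n^{-2}-e^{-n/8}$ on which, for all $t$ in the block, $\theta^*\in\mathcal C_t$ and*

$$\sum_{s=n}^{t-1}\min\{\langle x_s,\theta-\theta^*\rangle^2,\bar\sigma_n^2\}\le100\beta_n\bar\sigma_n^2\qquad\text{for all }\theta\in\mathcal C_t .$$

*Proof.* Condition on the history before the block, and suppose $\sigma:=\bar\sigma_n\ge\sigma_n$. Fix $v\in\mathcal V_n$ and write $b_s=b_s(v)$. Every real $z$ satisfies $e^{\psi(z)}\le1+z+z^2$. Since $|b_s|\le1/4$,

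$$\mathbb E[e^{\psi(b_s\varepsilon_s/\sigma)}\mid\mathcal H_s]\le e^{b_s^2},\qquad \mathbb E[e^{-\psi(b_s\varepsilon_s/\sigma+4b_s^2)}\mid\mathcal H_s]\le1-3b_s^2+16b_s^4\le e^{-2b_s^2}.$$

Apply Ville's inequality and a union bound. With probability at least $1-n^{-2}$, all partial sums in the block satisfy, for all $v$,

$$\sum\psi(b_s\varepsilon_s/\sigma)\le\sum b_s^2+\beta_n,\qquad \sum\psi(b_s\varepsilon_s/\sigma+4b_s^2)\ge2\sum b_s^2-\beta_n .$$

The first inequality says that $\theta^*\in\mathcal C_t$.

For $\theta\in\mathcal C_t$, choose $v$ within $n^{-2}\le\sigma/n$ of $\theta^*-\theta$. We have $b_s\langle x_s,v\rangle/\sigma\ge4b_s^2$, and $\psi$ is non-decreasing and 1-Lipschitz. Hence

$$\psi\big(b_s(r_s-\langle x_s,\theta\rangle)/\sigma\big)\ge\psi(b_s\varepsilon_s/\sigma+4b_s^2)-\frac1{4n}.$$

Summing and using the definition of $\mathcal C_t$ gives $\sum b_s^2\le3\beta_n$. Equivalently, $\sum\min\{\langle x_s,v\rangle^2,\sigma^2\}\le48\beta_n\sigma^2$. Replacing $v$ by $\theta^*-\theta$ gives a bound of $96\beta_n\sigma^2+2\sigma^2/n$. Lemma B.1 removes the conditioning. □

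**Lemma B.3.** *On $\mathcal E_n$, any set of rounds of the block with $\theta_t\in\mathcal C_t$ and $0\le\langle x_t,\theta_t-\theta^*\rangle\le M$ satisfies*

$$\sum_t\langle x_t,\theta_t-\theta^*\rangle\le C\big(d\bar\sigma_n\sqrt n\log n+Md^2\log^2n\big).$$

*Proof.* Put $\delta_t=\theta_t-\theta^*$ and $\sigma=\bar\sigma_n$. Fix $u\in[n^{-2},1]$ and let $m=\min\{u,\sigma\}^2/2$. Place the rounds with $\langle x_t,\delta_t\rangle>u$, in order, into $\lceil100\beta_n\sigma^2/m\rceil$ buckets.

By Lemma B.2, when $t$ arrives some bucket has $\sum_s\min\{\langle x_s,\delta_t\rangle^2,\sigma^2\}\le m$. Put $t$ there. Since $m<\sigma^2$, no term in this sum is truncated, so Lemma C.1 bounds each bucket's size by $Cd\log n$. Therefore

$$\#\{t:\langle x_t,\delta_t\rangle>u\}\le Cd^2\log^2n\,(1+\sigma^2/u^2).$$

By monotonicity, this extends to $u>1$. Integrate over $u\in[0,M]$, using the trivial bound $n$ for $u\le d\sigma\log n/\sqrt n$. □

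Call a set $\mathcal T$ of rounds $t\ge\tau_1$ *triangular with heights* $w_t$ if there are $\delta_t\in2\mathbb B$ such that

$$w_t=\langle x_t,\delta_t\rangle>M_t,\qquad |\langle x_s,\delta_t\rangle|\le2\rho_s\quad\text{for }s<t\text{ in }\mathcal T .$$

**Lemma B.4.** *The recorded rounds of one window are triangular with heights $W_t(x_t)$. Every triangular set satisfies, for $u\in(0,1]$,*

$$\sum w_t\le64d,\qquad \#\{t:w_t>u\}\le Cd\log^2(2/u),\qquad \sum\min\{w_t,u\}\le\omega(u),$$

*where $\omega(u)=\sum_{j\ge0}8d(j+1)\min\{2^{1-j},u\}$ tends to zero with $u$.*

*Proof.* Every round $s$ recorded in window $i$ has $y_s\ge Y_i$. So for $t>s$, every point of $\mathcal K_t(Y_i)$ fits $r_s$ within $\rho_s$. Taking $\delta_t$ to be the difference of two points attaining $W_t(x_t)$ proves the first claim.

For the rest, it suffices to show that fewer than $8d(j+1)$ heights lie in $(u,2u]$ when $u=2^{-j}$. Suppose we could select that many rounds. Each has $\rho_s^2=M_s^4\le(2u)^3M_{\tau_1}$. Summing over the selected rounds,

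$$\sum_{s<t}\langle x_s,\delta_t\rangle^2\le256d(j+1)u^3M_{\tau_1}\le u^2/2 .$$

This contradicts Lemma C.1. □

**Lemma B.5.** *Uniformly in $T$, we have $\sum_t\mathbb P(Q\ge h_t)=\mathcal O(1)$ and $\sum_i\log^2(2i)\,\mathbb P(Q\ge i)=\mathcal O(1)$.*

*Proof.* Under Assumption 3.1, consider the event that $s\in\Psi$ and $|\varepsilon_s|>\rho_s$, where $s\in[n,2n)$. If $\sigma_n\le n^{-1/4}$, a Gaussian tail bound gives probability at most $2e^{-s^{1/4}/3}$. Otherwise $s\in\Psi$ forces $\bar\sigma_n<\sigma_n$, and Lemma B.1 gives the same bound. If $S$ is the last round in which this event occurs, then $Q\le S^2$. Hence $\mathbb P(Q\ge h)\le Ce^{-h^{1/8}/4}$, which gives both claims.

Under Assumption 3.2, the event $\{s\in\Psi\}$ is $\mathcal H_s$-measurable. Chebyshev's inequality gives $e^{y_s}\mathbb P(|\varepsilon_s|>\rho_s\mid\mathcal H_s)\le s^{-\zeta}$. Thus

$$\exp\Big(Q_t(\theta^*)-\sum_{s\in\Psi,\ s<t}s^{-\zeta}\Big)$$

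is a supermartingale. A block meets at most two windows, so by Lemma B.4 it has $\mathcal O(\log^2n)$ recorded rounds. Therefore $\sum_{s\in\Psi}s^{-\zeta}=\mathcal O(1)$ surely. It follows that $\mathbb P(Q\ge h)=\mathcal O(e^{-h})$, which again gives both claims. □

**Lemma B.6.** *We have $\gamma(d-1)\le\kappa_d\le\gamma d+\sqrt d$. Moreover, suppose $\theta$ and $(\theta_l,x_l,\widehat x_l)_{l\le p}$ lie in $\mathbb B$ and satisfy*

$$\langle x_l-\widehat x_l,\theta_l\rangle\ge0,\qquad|\langle\widehat x_j,\theta_l-\theta\rangle|\le\xi\ \ (j\le l),\qquad|\langle x_j,\theta_l-\theta\rangle|\le\xi\ \ (j<l).$$

*Then*

$$\sum_{l\le p}\langle\widehat x_l-x_l,\theta\rangle\le\min\{\kappa_d,\gamma p+\sqrt d\}+\eta_p(\xi),$$

*where $\eta_p(\xi)$ depends only on $d,p,\xi$ and tends to zero with $\xi$.*

*Proof.* Write $\alpha=\sin\varphi$ and $c=\sin2\chi$, with $\varphi\in[0,\pi/2]$ and $\chi\in[0,\pi/4]$. Then

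$$g(\alpha,c)=2\cos\chi\,\min\{\sin\varphi\cos\chi,\ \cos\varphi\sin\chi\}\le2\sin\chi\cos^2\chi\le\gamma,$$

with equality at $\alpha=1/\sqrt3$ and $c=\sqrt8/3$. Taking $\alpha_l=1/\sqrt3$ for all $l\ge1$ gives the lower bound on $\kappa_d$. Cauchy–Schwarz gives the upper bound.

The feasible configurations form nested compact sets as $\xi\downarrow0$, so it suffices to treat $\xi=0$. Let $S_l=\operatorname{span}(\widehat x_1,\dots,\widehat x_l,x_1,\dots,x_{l-1})$. Then $\theta_l-\theta\perp S_l$. If $x_l\in S_l$, the $l$-th term equals $\langle\widehat x_l-x_l,\theta_l\rangle\le0$.

Otherwise write $x_l=x_l'+cv_l$, with $x_l'\in S_l$, $c>0$ and $v_l$ a unit vector orthogonal to $S_l$. Let $\alpha$ be the norm of the common projection of $\theta$ and $\theta_l$ onto $S_l$. Since $\|x_l'\|\le\sqrt{1-c^2}$,

$$\langle\widehat x_l-x_l',\theta\rangle\le\alpha(1+\sqrt{1-c^2}).$$

Since $\theta_l$ prefers $x_l$ to $\widehat x_l$, we also have

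$$\langle\widehat x_l-x_l',\theta\rangle=\langle\widehat x_l-x_l',\theta_l\rangle\le c\langle v_l,\theta_l\rangle\le c\sqrt{1-\alpha^2}.$$

So the $l$-th term is at most $g(\alpha,c)+c|\langle v_l,\theta\rangle|$.

The inclusions $S_l\subset S_l+\mathbb Rv_l$ are distinct steps of a single complete flag of $\mathbb R^d$. Use the norms of the projections of $\theta$ onto this flag in (5.1). All terms of (5.1) are nonnegative, so our sum is at most $\kappa_d$. The $v_l$ are orthonormal, so the sum is also at most $\gamma p+\sqrt d$. □

**Lemma B.7** ($\ell_q$ potential). *Let $q\in(0,1]$. For $l\le N$, let $x_l\in\mathbb B$, $y_l>0$ and $\delta_l\ne0$. Then*

$$\sum_{l=1}^N\log\Big(1+\frac{y_l|\langle x_l,\delta_l\rangle|^q}{\|\delta_l\|_q^q+\sum_{j<l}y_j|\langle x_j,\delta_l\rangle|^q}\Big)\le d\log\Big(d+\sum_{l=1}^Ny_l\Big).$$

*Proof.* Prepend $e_1,\dots,e_d$ to the list, each with weight one. The denominator is then $Z_l=\sum_jy_j|\langle x_j,\delta_l\rangle|^q$, summed over all indices preceding $l$. For sets $A,B$ of these indices, write $y^B=\prod_{j\in B}y_j$ and define

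$$F_l=\sum_{|B|=d}y^B|\det(x_B)|^q,\qquad G_l=\sum_{|A|=d-1}y^A|\det(x_A,x_l)|^q .$$

Then $F_1=1$ and $F_{l+1}=F_l+y_lG_l$. Cramer's rule and the subadditivity of $z\mapsto z^q$ give

$$|\det(x_B)|^q\,|\langle x_l,\delta_l\rangle|^q\le\sum_{j\in B}|\det(x_{B\setminus j},x_l)|^q\,|\langle x_j,\delta_l\rangle|^q .$$

Multiplying by $y^B$ and summing over $B$ yields $F_l|\langle x_l,\delta_l\rangle|^q\le G_lZ_l$. So the $l$-th summand in the lemma is at most $\log(F_{l+1}/F_l)$. Every determinant has absolute value at most one, so $F_{N+1}\le(d+\sum_ly_l)^d$. □

### B.3 Proof of the upper bounds in Theorems 5.1 and 5.2

**Step 1: failures.** Discard the rounds before $\tau_1$, the rounds with $Q\ge h_t$, and the blocks in which $\mathcal E_n$ fails. By Lemmas B.2 and B.5, their expected regret is $\mathcal O(1)$. In every remaining round, $\theta^*\in\mathcal C_t\cap\mathcal K_t(h_t)$.

**Step 2: unrecorded rounds.** These satisfy (B.1) with $\theta_t\in\mathcal C_t$. If $\bar\sigma_n\le n^{-1/4}$, then $\langle x_t,\theta_t-\theta^*\rangle\le W_t(x_t)\le M_n$, and we apply Lemma B.3 with $M=M_n$. Otherwise we take $M=2$ and use $d\log n\le\bar\sigma_n\sqrt n$. The sum of $M_n\log^2n$ over powers of two converges. So the expected regret of these rounds is at most $U_T+\mathcal O(1)$, where

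$$U_T=Cd\sum_{\text{blocks }n\le T}\mathbb E[\bar\sigma_n]\sqrt n\log n .$$

**Step 3: unreliable favorites.** Call window $i$ *clean* if $Q<i$. Every remaining challenge has $\Delta_t\le W_t(x_t)$. By Lemma B.4, the challenges in any window therefore cost at most $64d$, and window $i$ has $\mathcal O(\log^2(2i))$ confirmations. By Lemma B.5, recorded rounds in windows that are not clean have expected total cost $\mathcal O(1)$.

**Step 4: confirmations in clean windows.** Here (B.1) holds. Put $w_t=\langle x_t,\theta_t-\theta^*\rangle$. There are three cases.

- The sequence $Y_i$ grows at least geometrically, so only the first $\mathcal O(\log I)$ windows have $Y_i<I$. Their confirmations cost $o(I)$.
- Confirmations with $w_t\le M_t$ cost at most $\sum_i\mathcal O(\log^2(2i))M_{\tau_i}=\mathcal O(1)$.
- Every other confirmation $s$ has $y_s\ge I$. For any later such confirmation $t$, both $Q_t(\theta_t)$ and $Q_t(\theta^*)$ are below $I$, so both parameters fit $r_s$ within $\rho_s$. These confirmations form a single triangular set and cost at most $64d$.

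**Step 5: challenges in clean windows.** Fix $u\in(0,1)$. Challenges with $\Delta_t\le u$ cost at most $\omega(u)$ per window. Call the others *costly*. Let $p_i$ be their number in window $i$, with $p_i=0$ if the window is not clean. Lemma B.4 gives $p_i\le Cd\log^2(2/u)$.

In a costly round, the favorite is optimistic for a set containing $\theta^*$ and has width at most $1/i$. Hence

$$\Delta_t\le\langle\widehat x_t-x_t,\theta^*\rangle+1/i .$$

The choice of $x_t$ gives $\langle x_t-\widehat x_t,\theta_t\rangle\ge0$. For costly rounds $s\le t$ in the same window, both $\theta_t$ and $\theta^*$ lie in $\mathcal K_t(Y_i)\subset\mathcal K_s(Y_i)$. Thus $|\langle\widehat x_s,\theta_t-\theta^*\rangle|\le1/i$. If $s<t$, we also have $|\langle x_s,\theta_t-\theta^*\rangle|\le2\rho_s\le1/i$.

So Lemma B.6 applies with $\xi=1/i$ and bounded $p$. Combining the five steps, for each fixed $u$,

$$\mathbb E[\mathcal R(T)]\le\mathbb E\sum_{i\le I}\min\{\kappa_d,\gamma p_i+\sqrt d\}+(\omega(u)+o(1))I+U_T.\tag{B.2}$$

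**Gaussian noise.** Lemma C.2 gives $I=\log^*T+\mathcal O(1)$. By monotonicity of $(\sigma_t)$,

$$\sigma_{n/2}\sqrt n\log n\le C\sum_{n/4<t\le n/2}\frac{\sigma_t\log t}{\sqrt t}.$$

Lemma B.1 then gives $U_T\le Cd\sum_{t\le T}\sigma_t\log t/\sqrt t+\mathcal O(1)$. The algorithm does not depend on $u$, so letting $u\downarrow0$ in (B.2) proves the upper bound of Theorem 5.1.

**Variance constraint.** Now $U_T=\mathcal O(1)$ and $I\le\log\log T/\log\lambda+\mathcal O(1)$. Apply Lemma B.7 to the $N=\sum_ip_i$ costly rounds, with weights $y_t$ and vectors $\delta_t=\theta_t-\theta^*$. Fix $q$, and let constants also depend on $u$ and $q$.

The numerator for round $t$ is at least $\lambda h_tu^q$. For the denominator, the earlier recorded rounds violated by $\theta_t$ or $\theta^*$ have total weight below $h_t+i$. Every other earlier recorded round has $|\langle x_s,\delta_t\rangle|\le2\rho_s$. So the denominator is at most

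$$2d+2^q(h_t+i)+\sum_{s\text{ costly}}y_s(2\rho_s)^q=(2^q+o(1))h_t\qquad\text{as }i\to\infty .$$

Here the last sum is bounded because each window has boundedly many costly rounds, and $i=o(h_t)$.

The right side of Lemma B.7 is at most $d\log(d+Ny_T)=(d+o(1))\log\log T$. Uniformly over histories, therefore,

$$N\le\frac{(d+o(1))\log\log T}{\log(1+\lambda(u/2)^q)}.$$

Insert this into (B.2). Let $T\to\infty$, then $q\downarrow0$, then $u\downarrow0$. This gives

$$\limsup_{T\to\infty}\frac{\mathfrak R_T}{\log\log T}\le\frac{\gamma d}{\log(1+\lambda)}+\frac{\sqrt d}{\log\lambda}.$$

Finally let $\zeta\downarrow0$, so that $\lambda\to2a$. □

### B.4 Proof of the lower bound in Theorem 5.1

**Arms.** Fix $\eta\in(0,1)$. By continuity, there is a point of (5.1) with value at least $(1-\eta)\kappa_d$, with $\alpha_d<1$ and with all $c_l>0$. Set

$$\theta=\sum_l\sqrt{\alpha_l^2-\alpha_{l-1}^2}\;e_l .$$

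Write the projection of $\theta$ onto the first $l-1$ coordinates as $\alpha_{l-1}v_l$, where $v_l$ is a unit vector, or zero if $\alpha_{l-1}=0$. Let $g_l=g(\alpha_{l-1},c_l)$, and choose $b_l\in[0,1]$ with $b_l\alpha_{l-1}(1+\sqrt{1-c_l^2})=(1-\eta)g_l$. Define

$$\widehat z_l=b_lv_l,\qquad z_l=-b_l\sqrt{1-c_l^2}\,v_l-c_le_l,\qquad\theta^{(l)}=\alpha_{l-1}v_l-\sqrt{1-\alpha_{l-1}^2}\,e_l .$$

All these vectors lie in $\mathbb B$. They have three properties.

1. Under $\theta$, the arm $z_l$ loses $(1-\eta)g_l+c_l\sqrt{\alpha_l^2-\alpha_{l-1}^2}$ against $\widehat z_l$. These losses sum to at least $(1-\eta)^2\kappa_d$.
2. Under $\theta^{(l)}$, the arm $z_l$ wins by $c_l\sqrt{1-\alpha_{l-1}^2}-(1-\eta)g_l>0$. Let $\nu$ be the smallest of these margins.
3. The vector $\theta^{(l)}-\theta$ is orthogonal to $\widehat z_j$ for $j\le l$ and to $z_j$ for $j<l$.

**Schedule.** We may assume that the learner's worst-case expected regret is at most $B=\kappa_d\log^*T$. Put

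$$\tau_1=\lceil B\rceil,\qquad m_i=\lceil\exp(\tau_i^{2A+2})\rceil,\qquad\tau_{i+1}=\tau_i+dm_i .$$

Split the period $(\tau_i,\tau_{i+1}]$ into $d$ phases of length $m_i$, and offer $\{\widehat z_l,z_l\}$ in phase $l$. Offer $\{\widehat z_1,z_1\}$ in the first $\tau_1$ rounds. By Lemma C.2, $(1-o(1))\log^*T$ periods finish by round $T$.

In such a period, let $E$ be the event that $z_l$ is never played in phase $l$. Property 2 gives $\mathbb P_{\theta^{(l)}}(E)\le B/(\nu m_i)$. By property 3, Lemma A.1 applies from round $\tau_i$ to the end of phase $l$. Hence

$$\mathbb P_\theta(E)^2\le\frac{\tau_i}{\nu}\exp\big(4(\tau_i+1)^{2A+1}-\tau_i^{2A+2}\big)=o(1),$$

uniformly in $i$ and $l$, because $\tau_1\to\infty$. By property 1, the expected regret under $\theta$ is at least $(1-o(1))(1-\eta)^2\kappa_d\log^*T$. Let $\eta\downarrow0$. □

### B.5 Proof of the lower bound in Theorem 5.2

**Arms.** Fix $\eta\in(0,1)$. In every round offer

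$$\widehat z=(1-\eta)e_d,\qquad z_l=-\frac{1-\eta}3e_d-\frac{\sqrt8}3e_l\quad(l<d).$$

Under $\theta=e_d/\sqrt3$, each $z_l$ has gap $(1-\eta)\gamma$. The unit vector $\theta^{(l)}=\theta-\sqrt{2/3}\,e_l$ raises the mean of $z_l$ by $\gamma$ and changes no other mean. Under $\theta^{(l)}$, the arm $z_l$ is best by at least $\eta\gamma$.

**Noise.** Let $\xi_t,\xi_t'$ be independent random signs. The noise is $\sigma_t\xi_t$, except when $z_l$ is played under $\theta^{(l)}$. In that case it equals $\gamma\xi_t'+\sigma_t\xi_t$ with probability $\sigma_t^2/4$, and $\sigma_t'\xi_t$ otherwise. Here $\sigma_t'\le2\sigma_t/\sqrt3$ is chosen to make the variance exactly $\sigma_t^2$.

All noises are centered and bounded by $2$. The reward law of $z_l$ under $\theta^{(l)}$ is at least $\sigma_t^2/8$ times its law under $\theta$, as a measure.

**Deadlines.** We may assume that the worst-case expected regret is at most $B=\sqrt{\log T}$. Put $K=\log T$ and define

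$$D_j=\Big\lceil K^j\prod_{i<j}D_i^{2a}\Big\rceil .$$

Fix $l$, and let $t_j$ be the time of the $j$-th pull of $z_l$. For $D_j\le T$, let $E_j$ be the event that $t_i\le D_i$ for all $i<j$ but $t_j>D_j$. For large $T$, this event causes regret at least $\eta\gamma D_j/2$ under $\theta^{(l)}$. Comparing the reward laws at the $j-1$ earlier pulls gives

$$\mathbb P_\theta(E_j)\le\mathbb P_{\theta^{(l)}}(E_j)\prod_{i<j}8D_i^{2a}\le\frac{2B\,8^{j-1}}{\eta\gamma K^j}.$$

These probabilities sum to $o(1)$. So with probability $1-o(1)$ under $\theta$, every deadline $D_j\le T$ is met.

Finally, $Z_j=\sum_{i\le j}\log D_i$ satisfies $Z_j\le(1+2a)Z_{j-1}+(j+1)\log K$. Hence $\log D_j=\mathcal O((1+2a)^j\log K)$, and at least $(1-o(1))\log\log T/\log(1+2a)$ deadlines fall by round $T$. Sum the resulting regret over the $d-1$ arms, and let $\eta\downarrow0$. □

## C Auxiliary lemmata

**Lemma C.1.** *Let $u\in(0,1]$. Suppose $x_l\in\mathbb B$ and $\delta_l\in2\mathbb B$ satisfy $\langle x_l,\delta_l\rangle>u$ and $\sum_{j<l}\langle x_j,\delta_l\rangle^2\le u^2/2$ for all $l\le p$. Then $p<8d\lceil\log_2(2/u)\rceil$.*

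*Proof.* Let $m=\lceil\log_2(2/u)\rceil$. It suffices to rule out $p=8dm$. Put $A_l=\frac{u^2}8\mathrm{Id}+\sum_{j<l}x_jx_j^\top$. Then $\delta_l^\top A_l\delta_l\le u^2$, so Cauchy–Schwarz gives $x_l^\top A_l^{-1}x_l>1$. The determinant thus more than doubles at each step. Bounding the determinant through the trace gives $2^p<(1+8p/(du^2))^d$. This implies $2^{8m}<1+64m\,4^{m-1}$, which is false for every $m\ge1$. □

**Lemma C.2.** *Let $p\ge1$, let $\tau_1$ be large enough in terms of $p$, and suppose $\exp(\tau_i^{1/p})\le\tau_{i+1}\le\exp(\tau_i^p)$ for all $i$. Then $\log^*\tau_i=\log^*\tau_1+i+\mathcal O_p(1)$.*

*Proof.* The sequences $u_i=\tau_i^{2p}$ and $v_i=\tau_i^{1/(2p)}$ satisfy $u_{i+1}\le e^{u_i}$ and $v_{i+1}\ge e^{v_i}$. Exponentiation raises $\log^*$ by one, and taking a fixed power changes it by $\mathcal O_p(1)$. □
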